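\documentclass[a4paper,11pt]{article}
\usepackage[hscale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{How many positive clauses make a random\\ 2-SAT formula unsatisfiable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random 2-SAT model of Mossel and Sen, a clause with $i$ positive
literals is present with probability $\alpha_i/2n$. For constant parameters
with $\alpha_0\alpha_2>0$, the formula is unsatisfiable with high probability
once $\alpha_1+\sqrt{\alpha_0\alpha_2}>2$. Yet it is always satisfiable when
$\alpha_2=0$. We ask how small $\alpha_2$ can be. For arbitrary $n$-dependent
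clause probabilities not exceeding $1/2$, we give necessary and sufficient
conditions for the probability of satisfiability to tend to $0$ and to $1$.
When $\alpha_0>0$ is fixed and $\alpha_1=2+O(n^{-1/4})$, the threshold is
coarse and lies at order $\sqrt n$ positive clauses. We identify the scaling
limit in this regime as an independent transversal problem in an infinite
Poisson random graph.
\end{abstract}

\section{Introduction}

\subsection{Background}

Uniform random 2-SAT becomes unsatisfiable at clause density one
\cite{CR,Goerdt}. Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBCKW}
showed that the window has width $n^{-1/3}$ and found the order of both tails
(see also \cite{Kim}). Ravelomanana \cite{Rav} recently obtained the limiting
profile inside the window.

Mossel and Sen \cite{MS} let the probability of a clause depend on its number
of positive literals. They proved that the threshold is reached when the top
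eigenvalue $\rho$ of a $2\times2$ branching matrix equals one. Hladk\'y and
Savick\'y \cite{HS} obtained a spectral threshold for general fixed kernels.
Thresholds are also known for prescribed literal degrees \cite{CFS}, biased
signs \cite{LM} and non-uniform variable frequencies \cite{FR}.

The theorem of \cite{MS} has an exception with no counterpart in the uniform
model. A formula without clauses $x\vee y$ is a Horn formula satisfied by the
all-false assignment, however large $\rho$ may be. How many such clauses does
it take for the eigenvalue to matter? Results for fixed parameters cannot
say, and we know of no earlier treatment of the question.

We answer it by describing the transition uniformly in all three parameters.
The description contains the threshold of \cite{MS} and the window of
\cite{BBCKW}. It also reveals a regime with different exponents, located where
the surface $\rho=1$ meets the Horn formulas, and we find the scaling limit
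there.

\subsection{Definitions and statements of main results}

A clause is a disjunction of two literals on distinct variables among
$x_1,\dots,x_n$. It is \emph{negative}, \emph{mixed} or \emph{positive} if it
has $0$, $1$ or $2$ positive literals. The formula $F$ contains clauses
independently, with respective probabilities
\[
\frac an=\frac{\alpha_0}{2n},\qquad \frac dn=\frac{\alpha_1}{2n},\qquad
\frac bn=\frac{\alpha_2}{2n}.
\]
These are at most $1/2$ and may depend on $n$ in any way. Negating all
variables exchanges $a$ and $b$, and the case $ab=0$ is trivial. So we assume
throughout that $0<b\le a$. Write $P=\prob(F\text{ is satisfiable})$ and
\[
\gamma=\sqrt{ab},\qquad \rho=d+\gamma,\qquad \delta=\rho-1,\qquad N=nb.
\]
The expected number of positive clauses is about $N/2$. Note that
$b\le\gamma$ and $\gamma^2=Na/n\le N$. Two numbers govern the model:
\[
\Gamma=N\gamma^2,\qquad
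\Lambda=\begin{cases}
N\delta^3/\gamma & \text{if }\delta\le0,\\
N\delta^3/(\gamma+\delta) & \text{if }0<\delta\le1,\\
N & \text{if }\delta>1.
\end{cases}
\]
We write $y_+=\max(y,0)$ and $1/0=\infty$.

\begin{theorem}\label{thm:law}
For every sequence of parameters as above, as $n\to\infty$,

(a) $P\to0$ if and only if $\Lambda\to+\infty$;

(b) $P\to1$ if and only if $\Lambda_++\min(\Gamma,1/|\Lambda|)\to0$.
\end{theorem}

\begin{theorem}\label{thm:bounds}
There are absolute constants $c,C>0$ such that, for all $n$ and all
parameters as above,

(a) $1-P\le4/|\Lambda|$ if $\rho<1$;

(b) $P\le Ce^{-c\Lambda_+}$;

(c) $P\ge ce^{-C\Lambda_+}$.
\end{theorem}

\begin{remark}
Suppose that $\Gamma=n\alpha_0\alpha_2^2/8\to\infty$. Theorem~\ref{thm:law}
then says that the transition occurs at $\rho=1$, in a window of width
$(\gamma/N)^{1/3}=n^{-1/3}(\alpha_0/\alpha_2)^{1/6}$. On the surface $\rho=1$
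itself, $P\to1$ exactly when $\Gamma\to0$.
\end{remark}

\begin{remark}
Fix $a$ and let $d=1+\epsilon$ with $\epsilon\to0$. Substituting into
Theorem~\ref{thm:law} gives the following answer to the question in the title.
\begin{center}
\begin{tabular}{lll}
Horn part & threshold for $N$ & type\\ \hline
$\epsilon n^{1/4}\to-\infty$ & $n\epsilon^2/a$ &
 sharp, relative width $(n\epsilon^4)^{-1/3}$\\
$\epsilon n^{1/4}=O(1)$ & order $\sqrt n$ & coarse\\
$\epsilon n^{1/4}\to+\infty$ & order $\epsilon^{-2}$ & coarse
\end{tabular}
\end{center}
If instead $d=1$ and $a=b$, the threshold is coarse and of order $n^{2/3}$.
\end{remark}

Our last result describes the middle row of the table.

\begin{definition}
For $\lambda\in\mathbb R$, let $\nu_\lambda$ be the measure on $(0,\infty]$
with density $(2\pi)^{-1/2}s^{-3/2}e^{-\lambda^2s/2}$ and an atom of weight
$2\lambda_+$ at $\infty$. Take a Poisson process on $(0,\infty]^2$ with
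intensity $\frac\beta2\,\nu_\lambda\otimes\nu_\lambda$. Regard each point as a
pair of vertices, whose \emph{masses} are its coordinates. Independently, join
distinct vertices of masses $s,s'$ with probability $1-e^{-ss'}$, and put a
loop at a vertex of mass $s$ with probability $1-e^{-s^2/2}$. Let
$\Phi(\beta,\lambda)$ be the probability that one vertex can be chosen from
each pair so that the chosen set spans no edge or loop.
\end{definition}

The connection rule and the density of $\nu_\lambda$ are those of the
Caron--Fox graph \cite{CF} with a generalized gamma process of index $1/2$.

\begin{theorem}\label{thm:limit}
Fix $a>0$ and put $w=(a/n)^{1/4}$. If $(d-1)/w\to\lambda\in\mathbb R$ and
$Nw^2\to\beta\in(0,\infty)$, then $P\to\Phi(\beta,\lambda)\in(0,1)$. Moreover
$ce^{-C\beta^2}\le\Phi(\beta,0)\le Ce^{-c\beta^2}$ for absolute constants
$c,C>0$.
\end{theorem}

Constants $c,C>0$ may change from line to line. They are absolute up to the
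end of Section~\ref{sec:lower}. After that they may depend on the sequence of
parameters. ``With high probability'' is abbreviated to w.h.p.

\section{The implication digraph}

A clause $\bar u\vee v$ gives the arcs $u\to v$ and $\bar v\to\bar u$ between
literals. The formula is unsatisfiable if and only if some strongly connected
component contains a literal and its complement \cite{APT}. Such a
\emph{contradictory} component is closed under complementation.

Order the signs as $(+,-)$. The probability of an arc is the corresponding
entry of $\bM/n$, where
\[
\bM=\begin{pmatrix}d&a\\ b&d\end{pmatrix}.
\]
Consider walks with $s$ arcs, coming from distinct clauses, along a prescribed
sequence of variables. Their probabilities, summed over the signs, total at
most $n^{-s}\one^T\bM^s\one$. The vector $r=(\sqrt a,\sqrt b)^T$ satisfies
$\bM r=\rho r$ and $\one\le r/\sqrt b$, so
\begin{equation}\label{eq:walk}
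n^{-1}\one^T\bM^s\one\le 2\gamma\rho^s/N.
\end{equation}

We say that a clause or an arc has \emph{rate} $\theta$ if it is present with
probability $1-e^{-\theta}$. We will use Sellke's construction \cite{Sellke}.
Suppose that the arcs $u\to v$ of a digraph are independent with rates
$\theta_{uv}$, and that vertices are independently \emph{seeded} at rates
$h_v$. Give each vertex an independent standard exponential threshold.
Starting from the empty set, add $v$ whenever
$h_v+\sum_{u\text{ added}}\theta_{uv}$ reaches its threshold. The final set has
the law of the set reachable from the seeds.

\section{Proof of Theorem \ref{thm:bounds} part (a)}

We count the chains used in \cite{CR,MS}. In a contradictory component, take a
shortest path $y_0\to\dots\to y_t=\bar y_0$ from a literal to its complement.
By minimality, $y_1,\dots,y_t$ have distinct variables. Continue inside the
component until the first $y_{s+1}$ that repeats a variable. The $s+1$ clauses
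used are distinct, since for $i\ge1$ the clause of $y_i\to y_{i+1}$ is the
first to contain $\bar y_i$. There are at most $s^2n^s$ choices for the
sequence of variables. By \eqref{eq:walk},
\[
1-P\le\frac{2\gamma}N\sum_{s\ge1}s^2\rho^{s+1}
\le\frac{4\gamma}{N(1-\rho)^3}=\frac4{|\Lambda|}.
\]
This proves part (a). We will also need a bound in the other direction.

\begin{lemma}\label{lem:bicycle}
Let $m=1-\rho\in(0,1/2]$. If $H=\gamma/(Nm^3)$ is below a small absolute
constant, then $1-P\ge cH\min(1,\gamma/m)^3$.
\end{lemma}

\begin{proof}
A \emph{dumbbell} is the set of clauses of a walk
\[
u\to\dots\to\bar u\to\dots\to v\to\dots\to\bar v
\]
in which $u,v$ are positive, the three pieces have odd lengths in $[2/m,6/m]$,
and no variable repeats except as displayed. A dumbbell is unsatisfiable, and
each of its variables occurs with both signs. Its graph on the variables
consists of two cycles joined by a path, so it arises from at most $8$ walks.

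A walk of total length $j\le18/m$ uses $j-1$ variables. Since $nm^3\ge1/H$,
these can be chosen in at least $n^{j-1}/2$ ways. For odd $s\in[2/m,6/m]$,
\[
\frac{(\bM^s)_{+-}}a=\frac{(\bM^s)_{-+}}b
=\frac{\rho^s-(\rho-2\gamma)^s}{2\gamma}
\ge\frac{\rho^s(1-e^{-2\gamma s})}{2\gamma}\ge\frac c\gamma\min(1,\gamma/m).
\]
The expected number of dumbbells in $F$ is therefore at least
\[
\frac{c\,a^2b}{n\gamma^3m^3}\min(1,\gamma/m)^3=cH\min(1,\gamma/m)^3.
\]

Condition on a dumbbell $W$ being present, and suppose that another one, $W'$,
is present too. If they share no variable, then $F$ is unsatisfiable on the
variables outside $W$. By part (a) this has probability at most $4H$.

Otherwise, since $W'$ is connected and not contained in $W$, some clause of
$W'\setminus W$ gives an arc leaving a literal on a variable of $W$. From that
arc, follow arcs of $W'$ until a variable repeats or belongs to $W$. The
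clauses used are distinct and lie outside $W$. By \eqref{eq:walk}, such a walk
exists with probability at most
\[
\sum_{s\ge1}\frac{18}m\Big(\frac{18}m+s\Big)\frac{2\gamma\rho^s}N\le CH.
\]
So $W$ is the only dumbbell with conditional probability at least $1/2$.
Summing over $W$ proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:bounds} part (b)}

We replace binary clauses gradually by unit clauses, in the spirit of the
interpolation method \cite{FL,BGT}. The quadratic form $at^2+2dtf+bf^2$ that
would arise from interpolating all clauses is not convex when $d>\gamma$. We
therefore leave the mixed clauses untouched and treat them by a martingale.

\begin{lemma}\label{lem:interp}
Let $A,B\in[0,1/2]$. Let $K$ be the number of vertices reachable from the
seeds in a digraph on $n$ vertices with independent arcs of rate $d/n$ and
seeds of rate $A$. Then
\[
P\le\exp\Big(1+\frac{nA^2}{2b}+\frac{nB^2}{2a}\Big)\,\E e^{-BK}.
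\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $F_s$ contain mixed, positive and negative clauses at
rates $d/n$, $sb/n$ and $sa/n$. Let it also contain each unit clause $x_i$ at
rate $(1-s)A$ and each unit clause $\bar x_i$ at rate $(1-s)B$. Write
$\phi(s)$ for the probability that $F_s$ is satisfiable. Then $P\le\phi(1)$
and $\phi(0)=\E e^{-BK}$.

When $F_s$ is satisfiable, let $X$ and $Y$ count the variables that are false,
respectively true, in every solution. A new clause destroys satisfiability
exactly when each of its literals is false in every solution. Differentiating
with respect to the rates gives
\[
\phi'(s)=\E\Big[AX-\frac bn\binom X2+BY-\frac an\binom Y2\,;\
F_s\text{ satisfiable}\Big].
\]
Maximizing the two quadratics bounds the integrand by
\[
\frac n{2b}\Big(A+\frac b{2n}\Big)^2+\frac n{2a}\Big(B+\frac a{2n}\Big)^2
\le1+\frac{nA^2}{2b}+\frac{nB^2}{2a}.
\]
Now integrate $\phi'/\phi$.
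\end{proof}

\begin{lemma}\label{lem:mart}
Let $q,z\in(0,1)$ and $y=-\log(1-q)$. If $B\ge0$ and $B\ge y-(1-z)qd$, then
\[
\E e^{-BK}\le e^{-(1-z)nqA}+e^{-Bzn}.
\]
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_n$ be the thresholds in Sellke's construction. Then $K$ is
the first $k\ge0$ with $\#\{i:E_i\le A+dk/n\}=k$. Put $\theta=e^y-1$. The
process $\prod_i(1+\theta e^s\one_{\{E_i>s\}})$ is a martingale in $s$.
Optional stopping gives a final size identity of the kind familiar from
epidemics \cite{Ball}:
\[
\E\big(1+\theta e^{A+dK/n}\big)^{n-K}=e^{ny}.
\]
By convexity, $\log(1+\theta e^s)\ge y+qs$. On the event $K\le zn$, the
logarithm of the integrand is thus at least
\[
ny-Ky+(1-z)q(nA+dK)\ge ny+(1-z)nqA-BK.
\]
Hence $\E[e^{-BK};K\le zn]\le e^{-(1-z)nqA}$. The event $K>zn$ contributes at
most $e^{-Bzn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds} part (b)]
The claim is trivial for $\delta\le0$. Let $0<\delta\le1$, so that
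$d,\gamma\le2$. Choose
\[
q=\frac\delta{32},\quad z=\frac\delta8,\quad
\sigma=\frac12\min\Big(1,\frac\delta\gamma\Big),\quad
A=bq,\quad B=(1-\sigma)\gamma q.
\]
Since $y\le q+q^2$ and $1-d=\gamma-\delta$, we have
\[
y-(1-z)qd\le q(\gamma-\delta+q+2z)\le q(\gamma-\delta/2)\le B.
\]
So both lemmas apply. Using $z\le\sigma/2$ and $b\le\gamma$, we get
\begin{gather*}
\frac{nA^2}{2b}+\frac{nB^2}{2a}=Nq^2\Big(1-\sigma+\frac{\sigma^2}2\Big)
\le Nq^2\Big(1-\frac{3\sigma}4\Big),\\
(1-z)nqA\ge Nq^2\Big(1-\frac\sigma2\Big),\qquad Bzn\ge2Nq^2.
\end{gather*}
Therefore $P\le2e\exp(-Nq^2\sigma/4)\le6e^{-\Lambda/8192}$.

Now let $\delta>1$, so that $\Lambda=N$. Lowering a parameter can only
increase $P$. If $b\le2$, lower $d$ and then $a$, keeping $a\ge b$, until
$\rho=2$. If $2<b\le8$, pass to $d=0$ and $a=b=2$. In both cases the bound just
proved gives $P\le6e^{-cN}$. If $b>8$, note that every assignment violates at
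least $n(n-2)/4$ of the possible positive and negative clauses. So
$P\le2^ne^{-b(n-2)/4}\le e^{-cN}$.
\end{proof}

\section{Proof of Theorem \ref{thm:bounds} part (c)}\label{sec:lower}

We set a few random variables to false and follow the implications. With
sufficient probability this produces no conflict and assigns so many variables
that the rest of the formula is subcritical.

\begin{lemma}\label{lem:lower}
There is an absolute $c_0>0$ with the following property. If $0<m\le c_0$,
$\rho\le1+m/2$ and $H=\gamma/(Nm^3)\le c_0$, then
\[
P\ge(1-CH)\exp\Big(-\frac{CNm^3}{m+\gamma}\Big).
\]
\end{lemma}

We begin the proof with a normalization. We have $1/n\le Hm^3$ and
$a/n=H\gamma m^3$, so every clause probability is at most $2m^3$. Converting
probabilities into rates multiplies $a,b,d$ by at most $1+2m^3$ and preserves
$b\le a$. After this conversion and an increase of $d$, we may assume that the
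clauses have \emph{rates} $a/n,d/n,b/n$ and that $\rho=1+m$.

\subsection{Comparison with a 2-type digraph}

Seed each negative literal at rate $h=20m^2$, and let $S$ be the set of
literals reachable from the seeds. Call a set of literals \emph{consistent} if
it contains no complementary pair. If $S$ is consistent, making it true
satisfies every clause that meets its variables. Given the value of $S$, the
clauses on the other variables keep their original law.

Let $S^*$ be the reachable set in a second digraph on the $2n$ literals. Here
all arcs, including the arcs $u\to\bar u$, are independent with rates $\bM/n$,
and the seeding is the same. Let $S^*$ have $K$ positive and $L$ negative
literals. (A comparison of this kind with a one-type random graph appears in
\cite{BBCKW}.)

Fix a consistent set $S_0$ with $k$ positive and $l$ negative literals. The
arcs of $F$ that start in $S_0$ come from distinct clauses, except that
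$u\to\bar v$ and $v\to\bar u$ coincide for $u,v\in S_0$. In the second digraph
the arcs from $S_0$ to its complementary literals have total rate
$(ak^2+2dkl+bl^2)/n\ge2\rho kl/n$. The corresponding clauses of $F$ have at
most half of that total rate. Hence
\[
\prob(S=S_0)\ge e^{kl/n}\,\prob(S^*=S_0).
\]
Given $(K,L)=(k,l)$, the set $S^*$ is uniform. If $k+l\le n/2$, it is
consistent with probability
\[
\prod_{i<k}\Big(1-\frac l{n-i}\Big)\ge\exp\Big(-\frac{kl}{n-k-l}\Big)
\ge\exp\Big(-\frac{kl}n-\frac{2kl(k+l)}{n^2}\Big).
\]
If also $l\ge2mn$, the formula on the remaining variables has eigenvalue at
most $(1+m)(1-2m)\le1-m$. By part (a), it is unsatisfiable with probability at
most $8H$. Altogether,
\begin{equation}\label{eq:compare}
P\ge(1-8H)\,\E\big[e^{-2KL(K+L)/n^2};\ L\ge2mn,\ K+L\le n/2\big].
\end{equation}

\subsection{The size of the reachable set}

Let $U,V$ be the empirical distribution functions of two independent samples
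of $n$ standard exponentials. By Sellke's construction, we may take
$(t,f)=(K/n,L/n)$ to be the least solution of
\[
t=U(dt+bf),\qquad f=V(h+at+df).
\]
By monotonicity, it lies below every nonnegative pair for which both relations
hold with $\ge$ in place of $=$.

Doob's inequality for the martingale $e^s(1-U(s))$ gives, for $s_0\le1$,
\begin{equation}\label{eq:doob}
\prob\Big(\sup_{s\le s_0}|U(s)-(1-e^{-s})|>\varepsilon\Big)
\le\frac{2s_0}{n\varepsilon^2},
\end{equation}
and likewise for $V$. Put $f_0=200m$. Let $\mathcal V$ be the event that
$|V(s)-(1-e^{-s})|\le m^2$ for all $s\le2f_0$. It has probability at least
$1-CH$. Since $s-s^2/2\le1-e^{-s}\le s-s^2/3$ on $[0,1]$ and $m$ is small, on
$\mathcal V$ we have
\begin{gather}
V(f_0+13100m^2)\le f_0,\label{eq:V1}\\
V(s+12m^2)>s\quad\text{for }0\le s\le2m.\label{eq:V2}
\end{gather}

\noindent\textbf{Case I: $\gamma\ge4m$.} Put
\[
\eta=1-d=\gamma-m\ge\frac{3\gamma}4,\qquad
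\varepsilon=\frac{bm^2}\gamma,\qquad
t_0=\frac{bf_0+\varepsilon}\eta\le\frac{Cbm}\gamma\le Cm.
\]
Then $1\le d+\gamma^2/\eta\le1+3m$ and $a\varepsilon/\eta\le4m^2/3$. By
\eqref{eq:doob}, with probability at least $1-CH$ we have
$|U(s)-(1-e^{-s})|\le\varepsilon$ for all $s\le t_0$. Assume this event and
$\mathcal V$. Since
\[
dt_0+bf_0=t_0-\varepsilon,\qquad h+at_0+df_0\le f_0+622m^2,
\]
\eqref{eq:V1} gives $t\le t_0$ and $f\le f_0$.

Suppose that $f<2m$, and put $s=dt+bf$. From $t\le s+\varepsilon$ we get
$t\le(bf+\varepsilon)/\eta\le3bm/\gamma$, and then $s\le3bm/\gamma$. As
$b\le\gamma$, this gives $s^2/2\le5\varepsilon$. Hence $t\ge s-6\varepsilon$,
that is, $\eta t\ge bf-6\varepsilon$. It follows that
\[
h+at+df\ge20m^2+(d+\gamma^2/\eta)f-8m^2\ge f+12m^2,
\]
which contradicts \eqref{eq:V2}. So $f\ge2m$. The exponent in
\eqref{eq:compare} is at most $Cnt_0m^2\le CNm^3/\gamma$ in absolute value, as
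required.

\medskip
\noindent\textbf{Case II: $\gamma<4m$.} Now $1-3m\le d\le1+m$. If $f<2m$, then
$h+df\ge f+14m^2$. So \eqref{eq:V2} shows that $f\ge2m$ on $\mathcal V$.

Let $Z$ be the least integer $k\ge0$ with $U(dk/n+bf_0)\le k/n$. It is
independent of $V$. Put $t_0=3200\,bm/\gamma\le3200m$, so that
$h+at_0+df_0\le f_0+13020m^2$. On $\mathcal V\cap\{Z\le nt_0\}$, \eqref{eq:V1}
gives $K\le Z$ and $f\le f_0$. Thus
\[
P\ge(1-CH)\,\E[e^{-Cm^2Z};Z\le nt_0].
\]
The process $nU$ jumps at rate at most $n$. So $Z$ is stochastically dominated
by the total size $Z'$ of a Poisson$(1+m)$ branching process with
Poisson$(200Nm)$ ancestors. One ancestor has survival probability at most
$2m$. Conditioned on extinction, the offspring mean is at most $1-m/2$. Hence
\[
\prob(Z'<\infty)\ge e^{-400Nm^2},\qquad \E[Z'\mid Z'<\infty]\le400N.
\]
Markov's inequality gives $\prob(Z'>nt_0\mid Z'<\infty)\le\gamma/8m\le1/2$.
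Applying Jensen's inequality conditionally on $Z'\le nt_0$, we obtain
\[
\E[e^{-Cm^2Z'};Z'\le nt_0]\ge
e^{-400Nm^2}\Big(1-\frac\gamma{8m}\Big)e^{-400CNm^2}.
\]
Finally $\gamma/m=HNm^2$, so the middle factor is at least $e^{-Nm^2}$. This
proves Lemma~\ref{lem:lower}. \hfill$\square$

\begin{proof}[Proof of Theorem \ref{thm:bounds} part (c)]
Put $m=\max(2\delta,C_1(\gamma/N)^{1/3})$, where $C_1$ is a large absolute
constant. Then $H\le C_1^{-3}$. If $m\le c_0$, apply Lemma~\ref{lem:lower} and
note that $Nm^3/(m+\gamma)\le\max(8\Lambda_+,C_1^3)$.

If $m>c_0$, there are two possibilities. Either $\delta>c_0/2$, and then
$N\le C\Lambda$. Or $\gamma\ge cN$, and then $N\le C$ because $\gamma^2\le N$.
In both cases it suffices to use
$P\ge\prob(F\text{ has no positive clause})\ge e^{-N}$.
\end{proof}

\section{Proof of Theorem \ref{thm:law}}

Part (a) follows from Theorem~\ref{thm:bounds}(b) and (c). In proving part (b)
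we pass to subsequences freely.

Suppose that the condition in (b) holds. If $\Lambda\to-\infty$, apply
Theorem~\ref{thm:bounds}(a). If $N\to0$, there is w.h.p.\ no positive clause.
So assume that $\Gamma\to0$, $\Lambda_+\to0$ and $N\ge c$. Eventually
$\delta\le1$, and then $N\delta_+^2\le\Gamma+2\Lambda_+\to0$. Take
$m=\max(2\delta,\Gamma^{1/10}N^{-1/2})$. Then $Nm^2\to0$, $m\to0$ and
$H\le\Gamma^{1/5}\to0$. Lemma~\ref{lem:lower} gives $P\to1$.

If the condition fails, one of the following cases holds along a subsequence.
In each we show that $1-P$ stays bounded away from zero.

\medskip
\noindent\textbf{Case I: $\Gamma\ge c$ and $N\le C$.} Since $\Gamma=N^2a/n$,
both $N$ and $a/n$ are bounded below. With probability bounded below, $F$
contains two variable-disjoint positive clauses and the four negative clauses
joining them. These six clauses are unsatisfiable.

\medskip
\noindent\textbf{Case II: $\Gamma\ge c$, $\Lambda\ge-C$ and $N\to\infty$.} If
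$\rho>1$, we first lower the parameters to reach $\rho=1$. When $\gamma\le1$,
lower $d$. When $\gamma>1$, replace $(a,d,b)$ by $(1/b',0,b')$ with
$b'=\min(b,1)$. The assumptions of the case are preserved.

Now $\omega=(\gamma/N)^{1/3}\to0$, $0\le1-\rho\le C\omega$ and
$\gamma/\omega=\Gamma^{1/3}\ge c$. Multiply all three parameters by a factor
$1-o(1)$ so that $1-\rho=C_1\omega$, with $C_1$ a large constant.
Lemma~\ref{lem:bicycle} applies with $H\to C_1^{-3}$ and $\gamma/m$ bounded
below.

\medskip
\noindent\textbf{Case III: $\Gamma\to0$ and $\Lambda\ge c$.} Put
$\epsilon=\min(\delta,1)/2$. Then $N\epsilon^2\ge c$, so
$b\le\gamma=o(\epsilon)$. It follows that
$n\epsilon^3=N\epsilon^2\cdot\epsilon/b\to\infty$ and that eventually
$d\ge1+\epsilon$. Lower $d$ to $1+\epsilon$. Under these conditions $G(n,d/n)$
w.h.p.\ has a component with at least $\epsilon n/2$ vertices
\cite[Chapter 5]{JLR}.

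Call a variable \emph{heavy} if it implies at least $\epsilon n/2$ variables
through mixed clauses. Let $k=\lceil1/\epsilon\rceil$. Search from
$x_1,\dots,x_k$ in turn, ignoring variables already found. As in \cite{Karp},
the sets obtained have the same law as in a search of $G(n,d/n)$. So one of
$x_1,\dots,x_k$ is heavy with probability at least $1-e^{-1/2}-o(1)>1/3$. If
$R$ is the number of heavy variables, symmetry bounds the same probability by
$\prob(R\ge\epsilon n/12)+k\epsilon/12$. Hence
$\prob(R\ge\epsilon n/12)\ge1/6$.

Condition on the mixed clauses. Since $na\epsilon^2\ge N\epsilon^2\ge c$, the
set implied by a given heavy variable spans a negative clause with probability
at least some $c'>0$. With probability at least $c'/2$, this happens for at
least $c'R/2$ heavy variables, all of which are then forced to be false. When
$R\ge\epsilon n/12$, they span a positive clause with probability at least
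$1-e^{-cN\epsilon^2}$, which is bounded below. \hfill$\square$

\section{The associated branching forest}

From now on we assume the hypotheses of Theorem~\ref{thm:limit}. The formula
is satisfiable exactly when one variable can be chosen from each positive
clause so that the variables they imply through mixed clauses span no negative
clause. We first study a version in which these implied sets are independent
trees.

\begin{definition}
Put $d'=-n\log(1-d/n)$ and $N'=-n^2\log(1-b/n)$. The \emph{forest} consists of
Poisson$(N'/2)$ pairs of independent Poisson$(d')$ Galton--Watson trees. Any
two distinct vertices are \emph{linked}, independently, with probability
$w^4=a/n$. A tree is \emph{dead} if it contains a link, and \emph{live}
otherwise. Two trees \emph{conflict} if a link joins them. A family of pairs
is \emph{solvable} if one live tree can be chosen from each pair with no two
in conflict.
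\end{definition}

The \emph{mass} of a tree $T$ is $s=w^2|T|$. We have $d'=1+\lambda w+o(w)$ and
$N'\sim N$. Borel's formula and Stirling's formula give
\[
\prob(|T|=k)=\frac{e^{-d'k}(d'k)^{k-1}}{k!}
=\frac{1+O(1/k)}{d'\sqrt{2\pi k^3}}\,e^{-k(d'-1-\log d')},
\]
while $\prob(|T|=\infty)=2\lambda_+w+o(w)$. So $w^{-1}\prob(s\in\cdot)$
converges weakly to $\nu_\lambda$ on $[\kappa,\infty]$ for every $\kappa>0$.

Given its mass $s$, a tree is live with probability at most $2e^{-s^2/4}$ and
dead with probability at most $s^2$. Put $\sigma=s$ for a live tree and
$\sigma=0$ for a dead one, and let
$\tau=\sigma(1+\sigma)^2+\one_{\{\text{dead}\}}$. Since
$\prob(|T|=k)\le Ck^{-3/2}$, we have for $y>0$ and $\kappa\le1$
\begin{equation}\label{eq:moments}
\prob(\sigma>y)\le Cwy^{-1/2}e^{-y^2/4},\qquad \E\tau\le Cw,\qquad
\E[\tau;s<\kappa]\le Cw\sqrt\kappa.
\end{equation}

A pair is \emph{$\kappa$-small} if one of its masses is below $\kappa$, and
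\emph{$\kappa$-large} otherwise. Let $\Theta_\kappa=2\sum\tau\tau'$, summed
over the $\kappa$-small pairs, where $\tau,\tau'$ belong to the two trees. Let
$\Sigma_\kappa$ be the total mass of the live trees in $\kappa$-large pairs.
Since $N=O(w^{-2})$,
\begin{equation}\label{eq:theta}
\E\Theta_\kappa\le C\sqrt\kappa,\qquad \E\Sigma_\kappa\le C/\sqrt\kappa.
\end{equation}
Let $\mathcal G$ be generated by the trees and the links inside each tree.
Given $\mathcal G$, conflicts are independent. Two live trees conflict with
probability at most the product of their masses.

\begin{lemma}\label{lem:forest}
The probability that the forest is solvable tends to $\Phi(\beta,\lambda)$.
\end{lemma}

\begin{proof}
For fixed $\kappa$, the masses of the $\kappa$-large pairs converge to the
limiting Poisson process restricted to $[\kappa,\infty]^2$, which is finite.
The probabilities of death and conflict converge to those of loops and edges.
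So the probability that these pairs are solvable tends to the corresponding
probability $\Phi_\kappa$ in the limit graph. By compactness,
$\Phi_\kappa\downarrow\Phi(\beta,\lambda)$ as $\kappa\downarrow0$.

It remains to bound the probability that the $\kappa$-large pairs are solvable
but the forest is not. On this event, a minimal unsolvable family contains a
$\kappa$-small pair. By minimality, every live tree of the family conflicts
with a live tree in another of its pairs.

Fix $\kappa_0\in(\kappa,1]$. Extend the $\kappa$-small pair in both directions
to a maximal sequence $(T_1,T_1'),\dots,(T_j,T_j')$ of distinct
$\kappa_0$-small pairs of the family, in which $T_i'$ and $T_{i+1}$ are live
and conflict. Each of $T_1,T_j'$ is then dead, or conflicts with a live tree
that belongs to the sequence or to a $\kappa_0$-large pair.

Every live tree of the sequence takes part in one, two or three of the
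conflicts just listed, and $\sigma,\sigma^2,\sigma^3\le\tau$. Given
$\mathcal G$, a fixed sequence therefore has these properties with probability
at most $(1+\Sigma_{\kappa_0}+2j)^2\prod_i\tau_i\tau_i'$. On the event
$\Theta_{\kappa_0}\le1/2$, the sum over all sequences is at most
\[
\sum_{j\ge1}j(1+\Sigma_{\kappa_0}+2j)^2\,\Theta_\kappa\Theta_{\kappa_0}^{j-1}
\le C(1+\Sigma_{\kappa_0})^2\,\Theta_\kappa.
\]
By \eqref{eq:theta} and Markov's inequality, the probability in question
vanishes when we let $n\to\infty$, then $\kappa\to0$, and then $\kappa_0\to0$.
\end{proof}

\subsection{The exploration process}

The whole forest is too large to embed in $F$, but its solvability can be
decided from a small part. As in the algorithm of Even, Itai and Shamir
\cite{EIS}, we pursue the two alternatives of each choice in parallel.

Initially only the roots are \emph{seen}. To \emph{expand} a seen vertex is to
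reveal its children, which become seen. Links between seen vertices are
revealed at once. A tree is \emph{finished} when it is fully expanded or a
link has been found inside it.
\begin{itemize}
\item In each pair, expand vertices of the unfinished trees alternately. Stop
as soon as one tree is found to be live, and call it the \emph{default} of the
pair. If both are found dead, declare the pair \emph{open}.
\item Then, as long as some unopened pair has a default that conflicts with a
finished live tree of another pair, declare it open and finish its other tree.
\end{itemize}
At the end, the defaults of the unopened pairs can be added to any solution of
the open pairs. So \emph{the forest is solvable if and only if the open pairs
are}. Let $S$ now denote the final set of seen vertices.

\begin{lemma}\label{lem:size}
W.h.p.\ $|S|\le n^{0.51}$.
\end{lemma}

\begin{proof}
The default is a smallest live tree of its pair. Let $D$ be the total mass of
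the defaults, which is $\mathcal G$-measurable. By \eqref{eq:moments},
\[
\E D\le CN\Big(\int_0^\infty\prob(\sigma>y)^2\,\mathrm dy
+\E\sigma\cdot\prob(\text{dead})\Big)=O(\log n).
\]
Fix $\kappa\le1$. The expected number of pairs that are $\kappa$-large or have
two dead trees is bounded.

For any other open pair, trace back the causes of its opening. It is the last
term of a sequence $(T_1,T_1'),\dots,(T_j,T_j')$ of distinct $\kappa$-small
pairs with defaults $T_i$. Here $T_i'$ is live and conflicts with $T_{i+1}$
for $i<j$, and $T_1$ conflicts with another default or with a live tree of a
$\kappa$-large pair. These conflicts are distinct. Given $\mathcal G$, the
expected number of such sequences is at most
$D(D+\Sigma_\kappa)\sum_{j\ge1}\Theta_\kappa^{j-1}$. Since $\kappa$ is
arbitrary, \eqref{eq:theta} shows that w.h.p.\ at most $\log^3n$ pairs are
open.

A set of $\sqrt n\log n$ vertices contains no link with probability at most
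$e^{-c\log^2n}$. So w.h.p.\ no tree needs more than $\sqrt n\log n$ expansions
to be finished. The unopened pairs use at most $2D/w^2$ expansions in total.
Hence w.h.p.\ there are at most $\sqrt n\log^5n$ expansions. Each reveals a
fresh Poisson$(d')$ number of children, and w.h.p.\ there are $O(\sqrt n)$
roots.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}

Label the vertices of the forest by independent uniform elements of
$\{x_1,\dots,x_n\}$. A vertex of $S$ is \emph{shared} if another vertex of $S$
has the same label. Let $R$ consist of the shared vertices and all their
descendants. We cannot exclude shared vertices, but the next lemma makes them
harmless.

\begin{lemma}\label{lem:shared}
W.h.p.\ the following hold.

(i) $|R|\le n^{0.13}$.

(ii) No vertex of $R\setminus S$ has the same label as another vertex of
$S\cup R$.

(iii) No link within $S\cup R$ has an endpoint in $R$.
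\end{lemma}

\begin{proof}
Work on the event $|S|\le n^{0.51}$. The exploration ignores the labels. So,
given the forest and its links, each vertex of $S$ is shared with probability
at most $n^{-0.49}$. In particular, w.h.p.\ at most $n^{0.03}$ vertices are
shared.

When a vertex is first seen, its subtree is a fresh Galton--Watson tree. It
has more than $n^{0.1}$ vertices with probability $O(n^{-0.05})$. The expected
number of shared vertices with such a subtree is $O(n^{0.51-0.05-0.49})=o(1)$.
This proves (i).

The expected number of links among the first $n^{0.51}$ seen vertices is
$O(n^{0.02})$. If an endpoint of one lies in $R$, then w.h.p.\ it is shared or
has a shared ancestor within $n^{0.1}$ generations. This has probability
$O(n^{0.02+0.1-0.49})=o(1)$, which proves (iii) for links within $S$.

Finally, determining $S$ and $R$ uses neither the labels outside $S$ nor the
links with an endpoint outside $S$. So (ii) and the rest of (iii) fail with
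probability $O(n^{0.13+0.51-1})+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Continue the exploration by expanding the remaining vertices of $R$, stopping
after $n$ further steps if necessary. Build a formula as follows.
\begin{itemize}
\item A pair of roots with distinct labels $x,y$ gives the clause $x\vee y$.
\item The first expanded vertex with label $x$ gives the clauses
$\bar x\vee y$, where $y\ne x$ runs over the labels of its children.
\item For $x\ne y$, the first examined pair of vertices with labels $x,y$
gives the clause $\bar x\vee\bar y$ if it is linked, and no clause otherwise.
\end{itemize}
Mixed and negative clauses not decided by these rules are sampled afresh.
Regard each label as revealed when its vertex is seen. Each decision then uses
randomness independent of everything revealed earlier. By the choice of $d'$
and $N'$, the resulting formula has the law of $F$.

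W.h.p.\ the conclusions of Lemma~\ref{lem:shared} hold and the two roots of
every pair have distinct labels. We show that on this event $F$ is satisfiable
if and only if the forest is solvable.

Suppose that the forest is solvable. Take a solution of the open pairs and the
defaults of the other pairs, and let $X$ be the union of these trees with $R$.
Every vertex of $X$ has been expanded, and its children lie in $X$. By (iii),
$X$ contains no link. By (ii) and the definition of $R$, every vertex of
$S\cup R$ whose label occurs in $X$ is itself in $X$. So $F$ is satisfied by
making exactly the labels of $X$ true.

Conversely, take a satisfying assignment of $F$. In each open pair choose a
tree whose root has a true label. Suppose that this choice does not solve the
open pairs. Since their trees are finished, some link joins two vertices of
$S$ in the chosen trees. By (iii), neither these vertices nor their ancestors
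are shared, and by (ii) their labels are unique in $S\cup R$. The paths from
the roots are therefore implications of $F$, and the link is a negative clause
of $F$. Both of its variables are true, a contradiction.

Lemma~\ref{lem:forest} now gives $P\to\Phi(\beta,\lambda)$. In this regime
$\gamma\sim\sqrt\beta\,w$, $\Gamma\to\beta^2$ and $\Lambda=O(1)$, so
$0<\Phi(\beta,\lambda)<1$ by Theorem~\ref{thm:law}. For $\lambda=0$ we have
$\Lambda\to\beta^2/2$, and the bounds on $\Phi(\beta,0)$ follow from
Theorem~\ref{thm:bounds}.
\end{proof}

\end{document}
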